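# The Price of Not Knowing the Order of Differencing in Online ARIMA Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks whether the predictions of several ARIMA models can be aggregated online without being told how often the series should be differenced. The existing guarantee for unbounded series scales with the differences of one order, which is fixed in advance. For Lipschitz losses, we characterize up to a universal constant all guarantees of this form that can hold for several orders at once. With $K$ models and an unknown order at most $D$, the optimal regret is $\Theta(\sqrt{\log K}+\mu^D)$ times the $\ell_2$ norm of the best differenced series, where $\mu=1.3813\ldots$ is the Mahler measure of $1+x+y$. Without a bound on the order $d$, the factor $O(\sqrt{\log K}+d^d)$ is attainable, and no factor of the form $o(d)^d$ is. For the squared error, the optimal regret is $\Theta(\log K+D\mu^{2D})$ times the squared maximum norm of the best differenced series.

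**Keywords:** ARIMA model; order of differencing; online model selection; optimistic online learning; Mahler measure

## 1. Introduction

Differencing allows the autoregressive integrated moving average (ARIMA) model to describe series that grow without bound. Online learning algorithms fit such models without probabilistic assumptions [1–4]. To avoid tuning them, Shao et al. [1] run $K$ slave algorithms with different lags and orders and let a master algorithm, AO-Hedge, combine their predictions. For an $L$-Lipschitz loss, the regret of this master is

$$O\Big(L\sqrt{\log K}\,\Big(\sum_{t=1}^T\|\nabla^dX_t\|^2\Big)^{1/2}\Big),$$

however large the series becomes and however badly the slaves predict.

One input survives this construction: the master itself must be given an order $d$. If it is too small, the bound inherits the growth of the series. The advice in [1] is to use the largest order $D$ under consideration, which can inflate the bound by $2^D$. It is natural to ask whether the master can learn its own order, and at what price.

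A small example shows the difficulty. After the observations $-1,-1,0,1$, preceded by zeros, both the series and its second differences are bounded by $1$. The next value may be $-1$, which preserves the first bound, or $3$, which preserves the second. Two orders can thus explain the past equally well and still disagree about the future.

Our main contribution is a complete answer for Lipschitz losses, up to a universal constant. Prescribe any factor $c_d$ for each order $d$. Theorem 1 shows that these factors can be achieved together exactly when each is at least of order $\sqrt{\log K}$ and each *pair* satisfies an explicit integral condition. Nothing is paid for the number of orders, which may be infinite. For $d\le D$, the condition produces the constant

$$\mu=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log\max\{1,|1-e^{\mathrm i\theta}|\}\,d\theta\Big)=1.3813\ldots,$$

the Mahler measure of $1+x+y$ evaluated by Smyth [5]. The product $2^D\sqrt{\log K}$ improves to the sum $\mu^D+\sqrt{\log K}$, which is optimal. Theorem 2 gives the corresponding optimal rate for the squared error, which the analysis of the master in [1] does not cover. Table 1 collects the rates.

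**Table 1.** Regret of the master algorithm.

| Loss | Algorithm | Reference | Orders covered | Factor |
|---|---|---|---|---|
| Lipschitz | AO-Hedge with input $d$ | [1] | $d$ | $O(\sqrt{\log K})$ |
| Lipschitz | AO-Hedge with input $D$ | [1] | $d\le D$ | $O(2^D\sqrt{\log K})$ |
| Lipschitz | Algorithm 2 | This paper | $d\le D$ | $\Theta(\sqrt{\log K}+\mu^D)$ |
| Lipschitz | Algorithm 2 | This paper | all $d$ | $O(\sqrt{\log K}+d^d)$ |
| squared error | Algorithm 3 | This paper | $d\le D$ | $\Theta(\log K+D\mu^{2D})$ |

The factor multiplies $L(\sum_t\|\nabla^dX_t\|^2)^{1/2}$ for Lipschitz losses and $\max_t\|\nabla^dX_t\|^2$ for the squared error. The symbol $\Theta$ indicates a matching lower bound for every algorithm.

Earlier work is discussed in Section 2. Section 3 sets up the problem and states three lemmas about differencing. Section 4 contains the algorithms and main theorems, Section 5 works out examples, and Section 6 lists what remains open. The proofs of the lemmas and theorems are in the appendices.

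## 2. Related Work

Regret minimization for ARMA models goes back to [2] and was extended to a known order of differencing in [3]. The choice of transformation is treated as an expert problem in [4]. Unbounded trajectories under adversarial noise are studied in [6] and, more recently, by Pai and Zheng [7]. The latter also use differencing to construct hints. They need the order $r$ or an upper bound on it, and they incur a noise amplification of $2^r$.

Learning the best of several hint sequences was proposed in [8] and developed in [9–11]. These guarantees either assume bounded losses and hints or contain terms that grow with the rejected hints. In our problem a rejected hint can have errors growing polynomially in $T$. The bounds below contain no such term. Characterizing all achievable trade-offs follows the viewpoint of Koolen [12], who considered trade-offs between experts.

The closest precedent for our pairwise condition is the work of Kjellqvist [13] on multiple-model estimation. He bounds the minimax error at a single time from above and below by Riccati recursions for pairs of models. We need cumulative errors, with constants independent of the number of models. Our Lemma 1 is a discrete relative of the half-line inequalities for derivatives due to Gabushin [14] and Kalyabin [15].

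Several tools are borrowed. Outer functions come from the Szegő–Kolmogorov theory of prediction [16]. The weight update is AdaHedge [17] in its optimistic form [11], and the adaptive clipping for the squared error follows [18]. The packing argument uses a device familiar from the Besicovitch covering theorem [19].

## 3. Preliminary and Learning Model

Let $\mathbb X\ne\{0\}$ be a finite dimensional real normed space and let $K\ge2$. In round $t$, the slaves announce arbitrary predictions $\tilde X_t^1,\dots,\tilde X_t^K\in\mathbb X$, the master predicts $\tilde X_t\in\mathbb X$, and the adversary reveals $X_t$. The regret is

$$R_T=\sum_{t=1}^Tl(X_t,\tilde X_t)-\min_k\sum_{t=1}^Tl(X_t,\tilde X_t^k).$$

This bounds the master's term in the regret decomposition of [1]. Write $\nabla X_t=X_t-X_{t-1}$. The hint of order $d$ is $Y_t^d=\sum_{i=0}^{d-1}\nabla^iX_{t-1}$. It is known before round $t$ and satisfies $X_t-Y_t^d=\nabla^dX_t$. Define

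$$V_{d,t}=\Big(\sum_{s=1}^t\|\nabla^dX_s\|^2\Big)^{1/2},\qquad M_{d,t}=\max_{s\le t}\|\nabla^dX_s\|,\qquad\kappa=\sqrt{4+\log K}.$$

**Assumption 1.** *$X_t=0$ for $t\le0$.*

**Assumption 2.** *The loss $l$ is $L$-Lipschitz in its first argument and convex in its second.*

Assumption 1 is in force throughout. Some such convention is needed: with an arbitrary prehistory, $X_1$ could equal either of two different hints, forcing positive regret while $V_{d,1}=0$ for some $d$. Assumption 2 is dropped when we treat the squared error.

A *profile* is a family $c=(c_d)_{d\in\mathcal D}$ of positive numbers, indexed by a nonempty set $\mathcal D\subseteq\{0,1,2,\dots\}$. Its *price* $\mathcal P_K(c)$ is the infimum of all $\gamma$ such that, for every loss satisfying Assumption 2, some master guarantees

$$R_T\le\gamma L\,c_dV_{d,T}\quad\text{for all }d\in\mathcal D\text{ and all }T, \tag{1}$$

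whatever the series and the slaves do. Let $m$ be normalized arc length on the unit circle. The central quantity is

$$\rho_{ij}=\exp\int\log\max\Big\{\frac1{c_i|1-z|^i},\frac1{c_j|1-z|^j}\Big\}\,dm(z). \tag{2}$$

Since $\int\log|1-z|\,dm=0$, we have $\rho_{ii}=1/c_i$, and $\rho_{ij}=\mu^{|i-j|}$ when $c_i=c_j=1$.

The first lemma limits how suddenly one order can fail while another remains good.

**Lemma 1.** *For every series, all $t\ge1$, all $i,j\in\mathcal D$, and $n=|i-j|$,*

$$\|\nabla^iX_t\|\le\rho_{ij}\,(c_iV_{i,t-1}+c_jV_{j,t}), \tag{3}$$

$$\|\nabla^iX_t\|\le3\sqrt{n+1}\,\mu^n\,(M_{i,t-1}+M_{j,t}). \tag{4}$$

The second lemma shows that failures of this size occur. A *fork of width $a$ at time $T$* is a pair of real series $X,X'$ that agree before $T$ and satisfy $X_T-X'_T=a$.

**Lemma 2.** *(a) For $i<j$ in $\mathcal D$, $\varepsilon>0$, and all large $T$, there is a fork of width $\rho_{ij}$ with*

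$$c_iV_{i,T}(X)+c_jV_{j,T}(X')\le\sqrt2+\varepsilon.$$

*(b) There is a universal constant $C_0$ such that, for $D\ge1$ and all large $T$, there is a fork of width $\mu^D$ with*

$$V_{0,T}(X),\,V_{D,T}(X')\le2,\qquad M_{0,T}(X),\,M_{D,T}(X')\le C_0/\sqrt D.$$

A master might have to abandon many orders, one after another. The third lemma implies that only a few of these failures can be expensive.

**Lemma 3.** *Suppose $\rho_{ij}\le1$ for all $i,j\in\mathcal D$, and let $s\ge0$.*

*(a) At most $4s+1$ orders satisfy $c_d\le e^s$. For $b\ge1$, $\sum_{d:\,c_d\ge b}c_d^{-2}\le(4\log b+3)/b^2$.*

*(b) If $I\subseteq\mathcal D$ and $\rho_{ij}\ge e^{-s}$ for all distinct $i,j\in I$, then $|I|\le8s+26$.*

The three lemmas are proved in Appendix A.

## 4. Algorithms and Analysis

For $Z\in\mathbb R^K$ and $\lambda\ge0$, let

$$\Phi_\lambda(Z)=\min_w\{\langle w,Z\rangle+\lambda\,\mathrm{KL}(w)\},$$

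where $w$ ranges over probability vectors and $\mathrm{KL}(w)=\sum_kw_k\log(Kw_k)$. Let $w_\lambda(Z)$ be a minimizer. For $\lambda>0$, its entries are proportional to $e^{-Z_k/\lambda}$, and $\Phi_\lambda(Z)=-\lambda\log\big(\frac1K\sum_ke^{-Z_k/\lambda}\big)$. The results of this section are proved in Appendix B.

### 4.1. Algorithms for Lipschitz Loss

Algorithm 1 takes its hint from the order with the smallest weighted residual so far.

**Algorithm 1** Order-Hedge.

> **Input:** $K$ predictors, a set of orders $\mathcal E\subseteq\mathcal D$ with weights $c_d$
> Initialize $Z_0=0$, $\lambda_1=0$
> **for** $t=1,2,\dots$ **do**
> 1. Let $d_t$ be the smallest minimizer of $c_dV_{d,t-1}$ over $d\in\mathcal E$
> 2. Set $h_{k,t}=l(Y_t^{d_t},\tilde X_t^k)$ and $w_t=w_{\lambda_t}(Z_{t-1}+h_t)$
> 3. Predict $\tilde X_t=\sum_kw_{k,t}\tilde X_t^k$
> 4. Observe $X_t$, set $z_{k,t}=l(X_t,\tilde X_t^k)$ and $Z_t=Z_{t-1}+z_t$
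> 5. Set $\delta_t=\langle w_t,z_t-h_t\rangle+\Phi_{\lambda_t}(Z_{t-1}+h_t)-\Phi_{\lambda_t}(Z_t)$
> 6. Set $\lambda_{t+1}=\lambda_t+\delta_t/\log K$

We only use profiles with all $\rho_{ij}\le1$. Once a first nonzero value $X_{t_0}$ has been seen, $V_{d,t}\ge\|X_{t_0}\|$ for every $d$. By Lemma 3(a), the minimizer in step 1 then exists and is found by examining finitely many orders.

Let $a_t=\|\nabla^{d_t}X_t\|$ be the error of the chosen hint. The next two lemmas show that these errors split into two parts, and that only one part is multiplied by $\sqrt{\log K}$.

**Lemma 4.** *Suppose $\rho_{ij}\le1$ for all $i,j$, and put $B_t=\min_{d\in\mathcal E}c_dV_{d,t}$. There is a set $S\subseteq\{1,\dots,T\}$ with*

$$\sum_{t\le T,\ t\notin S}a_t^2\le4B_T^2\sum_{d\in\mathcal E}c_d^{-2},\qquad\sum_{t\in S}a_t\le136\,B_T.$$

**Lemma 5.** *For every $S\subseteq\{1,\dots,T\}$, Algorithm 1 satisfies*

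$$R_T\le2L\kappa\Big(\sum_{t\le T,\ t\notin S}a_t^2\Big)^{1/2}+4L\sum_{t\in S}a_t.$$

One more level of aggregation removes the effect of the sum $\sum_dc_d^{-2}$. Define

$$\Gamma_K(c)=\max\Big\{\sup_{d\in\mathcal D}\frac\kappa{c_d},\ \sup_{i,j\in\mathcal D}\rho_{ij}\Big\}.$$

**Algorithm 2** Profile-Hedge.

> **Input:** $K$ slaves, a profile $c$ with $\Gamma_K(c)<\infty$
> 1. Multiply $c$ by $\Gamma_K(c)$, so that $c_d\ge\kappa$ and $\rho_{ij}\le1$
> 2. For each $d$ with $c_d\le\kappa^2$, run Algorithm 1 on the slaves with $\mathcal E=\{d\}$
> 3. Run one more copy on the slaves with $\mathcal E=\{d:c_d>\kappa^2\}$, if this set is nonempty
> 4. Aggregate these copies by Algorithm 1 with $\mathcal E=\mathcal D$ (if there is only one copy, follow it)

**Theorem 1.** *For every profile $c$, finite or infinite, and every $K\ge2$,*

$$\tfrac13\,\Gamma_K(c)\le\mathcal P_K(c)\le1108\,\Gamma_K(c).$$

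*Algorithm 2 achieves the upper bound. More precisely for the lower bound, any master satisfying (1) for the loss $\|X-\tilde X\|$ has $\gamma c_d\ge\sqrt{\lfloor\log_2K\rfloor}$ for all $d$ and $\rho_{ij}\le\sqrt2\,\gamma$ for all $i,j$.*

The algorithm needs neither $T$, nor $L$, nor a bound on the series or the predictions.

### 4.2. Algorithms for Squared Errors

Now let $\mathbb X$ be Euclidean and $l(X,\tilde X)=\frac12\|X-\tilde X\|^2$. The hint serves here as the center of a ball onto which the slaves' predictions are projected.

**Algorithm 3** Order-Clip.

> **Input:** $K$ slaves, $D\ge1$
> Initialize $Z_0=0$
> **for** $t=1,2,\dots$ **do**
> 1. Let $d_t$ minimize $M_{d,t-1}$ over $0\le d\le D$, and let $B_{t-1}$ be the minimum
> 2. Let $\bar X_t^k$ be the projection of $\tilde X_t^k$ onto the ball with center $Y_t^{d_t}$ and radius $4B_{t-1}$
> 3. Set $\lambda_t=64B_{t-1}^2$ and $w_t=w_{\lambda_t}(Z_{t-1})$, and predict $\tilde X_t=\sum_kw_{k,t}\bar X_t^k$
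> 4. If $X_t$ lies in the ball, set $Z_{k,t}=Z_{k,t-1}+l(X_t,\bar X_t^k)$; otherwise set $Z_t=Z_{t-1}$

**Theorem 2.** *For the squared error, Algorithm 3 guarantees*

$$R_T\le\big(64\log K+223(D+1)\mu^{2D}\big)\min_{d\le D}M_{d,T}^2.$$

*Conversely, any master that guarantees $R_T\le\gamma\min_{d\le D}M_{d,T}^2$ for all $T$ has*

$$\gamma\ge\max\Big\{\frac{\lfloor\log_2K\rfloor}2,\ \frac{D\mu^{2D}}{8C_0^2}\Big\}.$$

## 5. Examples and Consequences

### 5.1. Bounded and Unbounded Orders

For $i<j$ and $n=j-i$, definition (2) can be written as

$$\log\rho_{ij}=-\log c_i+n\,J\big((c_i/c_j)^{1/n}\big),\qquad J(v)=\int\log^+\frac v{|1-z|}\,dm. \tag{5}$$

For $v\le2$ we have $J(v)=\frac2\pi\int_0^v\frac{\arcsin(x/2)}x\,dx$. The integrand increases from $1/2$, and $J(1)=\log\mu$. Therefore

$$v/\pi<J(v)\le v\log\mu\qquad(0<v\le1). \tag{6}$$

**Corollary 1.** *For every integer $D\ge1$, one master guarantees*

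$$R_T\le1108\,L\max\big\{\kappa,\ \mu^D\max(1,d/D)^d\big\}\,V_{d,T}\qquad\text{for all }d\ge0.$$

*The profile with $c_d=1$ for $0\le d\le D$ has price at least $\frac13\max\{\kappa,\mu^D\}$.*

**Proof.** For $c_d=\max(1,d/D)^d$ and $i<j$, we have $(c_i/c_j)^{1/n}\le\min(1,D/j)$. By (5) and (6), $\rho_{ij}\le\mu^D$. Increasing a profile can only decrease $\rho_{ij}$, so the profile $\max\{\kappa,\mu^Dc_d\}$ has $\Gamma_K\le1$. The constant profile has $\rho_{0D}=\mu^D$. Both claims now follow from Theorem 1. □

Thus, the optimal master for $d\le D$ covers all higher orders at no further cost. The choice $D=1$ needs no knowledge of the order and gives the factor $O(\sqrt{\log K}+d^d)$. This superexponential growth is necessary.

**Corollary 2.** *Suppose a master guarantees $R_T\le c_dV_{d,T}$ for all $d\ge0$ and all $T$ under the loss $\|X-\tilde X\|$. Put $h=\pi\log(\sqrt2c_0)$. Then*

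$$c_d\ge c_0\,(d/h)^d\qquad\text{for all }d\ge h.$$

*A profile on all orders has finite price if and only if $\liminf_{d\to\infty}c_d^{1/d}/d>0$.*

**Proof.** Theorem 1 gives $c_0\ge1$ and $\rho_{0d}\le\sqrt2$. For $v=(c_0/c_d)^{1/d}$, (5) yields $J(v)\le h/(\pi d)\le1/\pi<J(1)$. Hence $v<1$, and (6) gives $v\le h/d$. This proves the inequality and, after rescaling, the necessity of the condition. If the condition holds, then $c_d\ge\varepsilon\max(1,d/D)^d$ for some $\varepsilon>0$ and $D$, and Corollary 1 applies. □

### 5.2. Fixed Linear Hints

One might keep the structure of AO-Hedge and only change its hint to $X_t-(HX)_t$. Here $H$ is a fixed power series in the backshift operator with $H(0)=1$. Let $\mathbb X$ be Euclidean. The hint errors then have $\ell_2$ norm at most $\gamma c_dV_{d,T}$ on every series exactly when $H/(1-z)^d$ is analytic and bounded by $\gamma c_d$ in the unit disc.

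For $d\le D$, take $H=(\mu(1-z)/\omega)^D$, with $\omega$ as in Appendix A. Its modulus on the circle is $\mu^D\min(1,|1-z|)^D$. The proof of Lemma 5 applies to any hints and gives

$$R_T\le2L\kappa\,\mu^D\min_{d\le D}V_{d,T}.$$

This bound is a product instead of a sum, but its constant is small. For $D=2,4,8$, it replaces the factors $4,16,256$ by approximately $1.91,\ 3.64,\ 13.3$.

In contrast, no fixed filter has hint errors obeying the profile $c_d=\max(1,d/D)^d$ on all orders. Near $z=1$, the choice $d=\lfloor D/(e|1-z|)\rfloor$ would give

$$\log|H(z)|\le\log\gamma+1-\frac D{e|1-z|}.$$

This contradicts Jensen's inequality $\int\log|H|\,dm\ge\log|H(0)|=0$. Choosing the order from the data therefore reaches profiles that fixed linear hints cannot.

### 5.3. Data Generated by an ARIMA Model

The exponential price does not depend on having adversarial slaves. It already arises for ARIMA models without any coefficients, for which the regret is zero when $d$ is known.

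**Corollary 3.** *Suppose $\nabla^dX_t=\epsilon_t$ with $\|\epsilon_t\|\le R$ for an unknown $d\le D$, where $D\ge5$. The minimax squared-error regret against the model's own predictions $Y_t^d$, taken over all horizons, is $\Theta(D\mu^{2D}R^2)$.*

**Proof.** For the upper bound, apply Theorem 2 to the slaves $Y_t^0,\dots,Y_t^D$. On one branch of the fork in Lemma 2(b), any learner loses at least $\mu^{2D}/8$, while the model of order $0$ or $D$ loses at most $2$ in total. Scaling the fork by $R\sqrt D/C_0$ gives regret at least $(\mu^{2D}/8-2)DR^2/C_0^2$. The claim follows since $\mu^{10}>25$. □

## 6. Conclusions

The order of differencing can be removed from the inputs of the master algorithm, and we determined the price of doing so. It is exponential with base $\mu$ over a bounded range of orders, and it grows like $d^d$, up to exponential factors, over all orders.

Three limitations remain. The universal constants are not optimized, and we have not evaluated the algorithms empirically. For the squared error, we treated the constant profile only. Finally, Lemma 3 relies on the functions $\log(c_d|1-z|^d)$ lying in a plane. We do not know whether pairs still determine the price for an arbitrary family of ARIMA filters.

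## Appendix A

This appendix proves Lemmas 1–3. Write $z=e^{\mathrm i\theta}$, $u=\log|1-z|$, and $u^\pm=\max(\pm u,0)$. From $u=-\sum_{k\ge1}\cos(k\theta)/k$, we have $\int u\,dm=0$ and $\int u\cos\theta\,dm=-\frac12$. In particular, $\int u^\pm dm=\log\mu$.

For a positive, continuous, even function $v$ on the circle, the *outer function* with modulus $v$ is

$$\Omega(z)=\exp\int\frac{\zeta+z}{\zeta-z}\log v(\zeta)\,dm(\zeta). \tag{A1}$$

Both $\Omega$ and $1/\Omega$ are bounded and analytic in the disc, with real Taylor coefficients. Moreover, $|\Omega|=v$ almost everywhere on the circle, and $\Omega(0)=\exp\int\log v\,dm$ [16]. Formula (A1) with $\log v=u$ gives $1-z$. Let $\omega$ be the outer function with modulus $\max(1,|1-z|)$, so that $\omega(0)=\mu$.

Given $i<j$, put $n=j-i$ and $P=(1-z)^n$. Let $\Omega$ be the outer function with modulus $\max\{|P|/c_i,1/c_j\}$. Multiplying the maximum in (2) by $|1-z|^j$ shows that $\Omega(0)=\rho_{ij}$. If $c_i=c_j=1$, then $\Omega=\omega^n$.

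**Proof of Lemma 1.** The case $i=j$ is trivial. For $i<j$, set $F=P/\Omega$ and $G=1/\Omega$. Their Taylor coefficients satisfy $F_0=G_0=1/\rho_{ij}$. Since $F\cdot(1-z)^i=G\cdot(1-z)^j$, Assumption 1 gives

$$\sum_{s=0}^{t-1}F_s\nabla^iX_{t-s}=\sum_{s=0}^{t-1}G_s\nabla^jX_{t-s}. \tag{A2}$$

On the circle, $|F|\le c_i$ and $|G|\le c_j$. Hence $\sum_sF_s^2\le c_i^2$ and $\sum_sG_s^2\le c_j^2$. Isolating the term $s=0$ on the left of (A2) and applying the triangle and Cauchy–Schwarz inequalities proves (3). Isolating it on the right proves (3) with $i$ and $j$ exchanged.

For (4), take $c_i=c_j=1$. Then $F$ and $G$ have the form $\varphi^n$, with $\varphi=(1-z)/\omega$ or $\varphi=1/\omega$. By (A2), it suffices to bound the $\ell_1$ norm of their coefficients by $3\sqrt{n+1}$.

The function $u^+$ is Lipschitz in $\theta$. Its derivative is bounded by $\sqrt3/2$ and vanishes on a third of the circle. The $k$-th Taylor coefficient of $\log\omega$, for $k\ge1$, is twice the $k$-th Fourier coefficient of $u^+$. Parseval's identity therefore gives

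$$\|\omega'/\omega\|_{L^2}^2=2\|(u^+)'\|_{L^2}^2\le1.$$

Consequently, $|\varphi|\le1$ and $\|\varphi'\|_{L^2}\le2$ in both cases. The coefficients $b_s$ of $\varphi^n$ thus satisfy $\sum b_s^2\le1$ and $\sum s^2b_s^2\le4n^2$. Splitting at $s=n$, we obtain

$$\sum_s|b_s|\le\sqrt{n+1}+2n\Big(\sum_{s>n}s^{-2}\Big)^{1/2}\le3\sqrt{n+1}.\qquad\square$$

**Proof of Lemma 2.** Let $\psi$ be a real polynomial with $\psi(0)=1$, and let $E$ be the part of the circle on which $|P|/c_i>1/c_j$. Define

$$f=\psi\,\Omega P^{-1}\mathbf 1_E,\qquad g=-\psi\,\Omega\,\mathbf 1_{E^c}.$$

Then $|f|=|\psi|\mathbf 1_E/c_i$ and $|g|=|\psi|\mathbf 1_{E^c}/c_j$. By symmetry, the Fourier coefficients $f_s,g_s$, $s\in\mathbb Z$, are real. The function $Pf-g=\psi\Omega$ is bounded and analytic, with constant term $\rho_{ij}$. Therefore

$$\nabla^nf_s=g_s\quad(s<0),\qquad\nabla^nf_0=g_0+\rho_{ij}.$$

For $T>n$, define $X$ by $\nabla^iX_t=f_{t-T}$ for $1\le t\le T$. Let $X'$ agree with $X$ except that $X'_T=X_T-\rho_{ij}$. Then $\nabla^jX'_t=g_{t-T}$ for $n<t\le T$. For the first $n$ rounds,

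$$|\nabla^jX'_t|\le2^n\sup_{s\le n-T}|f_s|,$$

which tends to zero as $T\to\infty$.

(a) Take $\psi=1$. Parseval's identity gives $c_iV_{i,T}(X)\le\sqrt{m(E)}$ and $c_jV_{j,T}(X')\le\sqrt{1-m(E)}+o(1)$. The sum is at most $\sqrt2+o(1)$.

(b) Take $i=0$, $j=D$, $c_0=c_D=1$, and $\psi=1-z^2$. The bounds on $V$ follow from $\|\psi\|_{L^2}=\sqrt2$. It remains to show that $|f_s|$ and $|g_s|$ are $O(D^{-1/2})$ uniformly in $s$.

Here $g=-\psi\omega^D$ on the arc $|\theta|<\pi/3$, and $f=\psi\cdot(\omega/(1-z))^D$ on the arc $|\theta-\pi|<2\pi/3$. Both vanish almost everywhere off their arcs. The functions $\omega$ and $\omega/(1-z)$ are given by (A1) with $\log v=u^+$ and $\log v=u^-$, respectively. In each case $\log v$ vanishes on the arc concerned. On that arc, the function therefore equals $e^{\mathrm i\phi(\theta)}$ with the smooth phase

$$\phi(\theta)=\frac1{2\pi}\int_0^{2\pi}u^\pm(\tau)\cot\frac{\theta-\tau}2\,d\tau.$$

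This phase is odd about the midpoint $\theta_0\in\{0,\pi\}$ of the arc, so $\phi''(\theta_0)=0$. The third derivative of $\cot(x/2)$ is at most $-\frac14$ wherever it is defined, and $u^\pm\ge0$. Hence $\phi'''\le-\frac14\log\mu$ on the arc, and

$$|\phi''(\theta)|\ge\tfrac14(\log\mu)\,|\theta-\theta_0|.$$

We use van der Corput's lemma in the following form [20, Chapter VIII, §1.2]. If $\chi$ is real and smooth with $|\chi''|\ge A>0$ on an interval, and $\psi$ is smooth, then on that interval

$$\Big|\int e^{\mathrm i\chi}\psi\,d\theta\Big|\le CA^{-1/2}\Big(\sup|\psi|+\int|\psi'|\,d\theta\Big),$$

where $C$ is universal. Apply it with $\chi=D\phi-s\theta$ on each piece of the arc where $x\le|\theta-\theta_0|\le2x$. There, $|\psi|\le4x$ and $|d\psi/d\theta|=2$, so the piece contributes $O(x/\sqrt{Dx})$. Summing over $x=2,1,\frac12,\dots$ gives $O(D^{-1/2})$. □

**Proof of Lemma 3.** Define the norm $N(x,y)=\int|x+yu|\,dm$ on $\mathbb R^2$. Put $r_d=\log c_d$ and $p_d=(r_d,d)$. Since $\rho_{dd}\le1$, we have $r_d\ge0$. Applying $2\max(a,b)=a+b+|a-b|$ to the logarithms in (2) gives

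$$N(p_i-p_j)=r_i+r_j+2\log\rho_{ij}. \tag{A3}$$

Thus the discs with centers $p_d$ and radii $r_d$ intersect pairwise, and $\rho_{ij}$ is close to $1$ when two discs are almost tangent.

(a) Integrating against $\cos\theta$ shows that $N(x,y)\ge|y|/2$. If $r_i,r_j\le s$, then (A3) gives $|i-j|\le4s$, which proves the count. Since $c_d^{-2}=\int_{r_d}^\infty2e^{-2s}ds$,

$$\sum_{d:\,c_d\ge b}c_d^{-2}\le\int_{\log b}^\infty2e^{-2s}(4s+1)\,ds=\frac{4\log b+3}{b^2}.$$

(b) At most $8s+1$ orders have $r_d\le2s$. Let $I'$ consist of the other elements of $I$, and suppose it is nonempty. By (A3), the open discs $U_d$ with centers $p_d$ and radii $r_d-s$, $d\in I'$, are disjoint.

Let $o\in I'$ have the smallest radius $r=r_o>2s$, which exists by (a). Put $q_o=p_o$. For $d\ne o$, let $q_d$ be the point on the segment from $p_d$ to $p_o$ at distance $r_d-r$ from $p_d$. By (A3), this point exists and $N(q_d-p_o)\le2r$.

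The open disc of radius $r-s$ about $q_d$ lies in $U_d$, so these smaller discs are disjoint. They all lie in the disc of radius $3r-s$ about $p_o$. Comparing areas gives

$$|I'|\le\Big(\frac{3r-s}{r-s}\Big)^2\le25.\qquad\square$$

## Appendix B

This appendix proves the results of Section 4.

**Proof of Lemma 4.** Let $S=\{t\le T:c_{d_t}V_{d_t,t}>2B_t\}$. Fix $d$, and let $\tau\le T$ be the last round outside $S$ with $d_\tau=d$, if there is one. The rounds outside $S$ that use $d$ contribute at most $V_{d,\tau}^2\le4B_T^2/c_d^2$ to $\sum a_t^2$. Summing over $d$ proves the first bound.

If $B_t=0$, then the series vanishes up to time $t$, so $t\notin S$. Since $B_t$ is nondecreasing, $S$ is the union of the sets

$$S_b=\{t\in S:b/2<B_t\le b\},\qquad b=B_T,\ B_T/2,\ B_T/4,\dots$$

For $t<t'$ in $S_b$, we have

$$c_{d_{t'}}V_{d_{t'},t}\le B_{t'-1}\le b<c_{d_t}V_{d_t,t}.$$

Hence the orders $d_t$, $t\in S_b$, are distinct. Moreover, $c_{d_t}V_{d_t,t-1}=B_{t-1}\le b$, so (3) gives

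$$a_t\le2b\,\rho_{d_td_{t'}}. \tag{A4}$$

Applying (3) with an order $j$ that attains $B_t$ also gives $a_t\le2b$ for every $t\in S_b$.

By (A4), the orders used in those rounds of $S_b$ with $a_t\ge2be^{-s}$ satisfy the hypothesis of Lemma 3(b). There are thus at most $8s+26$ such rounds, and

$$\sum_{t\in S_b}a_t=2b\int_0^\infty\#\{t\in S_b:a_t\ge2be^{-s}\}\,e^{-s}ds\le68\,b.$$

Summing over $b$ completes the proof. □

**Proof of Lemma 5.** We follow the analysis of AdaHedge [11,17]. The potential $\Phi_\lambda$ is nondecreasing in $\lambda$ and $1$-Lipschitz in the maximum norm. It satisfies $\Phi_\lambda(0)=0$ and $\Phi_\lambda(Z)\le\min_kZ_k+\lambda\log K$. By the choice of $w_t$,

$$\delta_t=\langle w_t,Z_t\rangle+\lambda_t\mathrm{KL}(w_t)-\Phi_{\lambda_t}(Z_t)\ge0.$$

Since $\Phi_{\lambda_t}(Z_{t-1})\le\langle w_t,Z_{t-1}\rangle+\lambda_t\mathrm{KL}(w_t)$, convexity of the loss gives

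$$l(X_t,\tilde X_t)\le\langle w_t,z_t\rangle\le\delta_t+\Phi_{\lambda_{t+1}}(Z_t)-\Phi_{\lambda_t}(Z_{t-1}).$$

Summing and using $\lambda_{T+1}\log K=\sum_t\delta_t$, we obtain $R_T\le2\sum_t\delta_t$.

Put $y=z_t-h_t$. Assumption 2 gives $\|y\|_\infty\le La_t$, so $\delta_t\le2La_t$. For $\lambda_t>0$, Hoeffding's lemma gives

$$\delta_t=\langle w_t,y\rangle+\lambda_t\log\sum_kw_{k,t}e^{-y_k/\lambda_t}\le\frac{L^2a_t^2}{2\lambda_t}.$$

Thus $2\lambda_t\delta_t\le L^2a_t^2$ in every round. Let $\Delta_t=\sum_{s\le t,\,s\notin S}\delta_s$. Then $\Delta_{t-1}\le\lambda_t\log K$, and for $t\notin S$,

$$\Delta_t^2-\Delta_{t-1}^2=2\Delta_{t-1}\delta_t+\delta_t^2\le\kappa^2L^2a_t^2.$$

The claim follows from $R_T\le2\Delta_T+2\sum_{t\in S}\delta_t$. □

**Proof of Theorem 1.** *Upper bound.* Multiplying $c$ by a constant divides both $\mathcal P_K(c)$ and $\Gamma_K(c)$ by that constant. We may therefore assume $\Gamma_K(c)=1$. By Lemmas 4 and 5, Algorithm 1 with $K'$ predictors and orders $\mathcal E$ has regret at most

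$$L\,(4\sigma+544)\min_{d\in\mathcal E}c_dV_{d,T},\qquad\sigma^2=(4+\log K')\sum_{d\in\mathcal E}c_d^{-2}.$$

We bound $\sigma$ for each copy in Algorithm 2, using Lemma 3(a) and $\kappa>2$.

- In step 2, $\sigma^2=\kappa^2/c_d^2\le1$.
- In step 3, $\sigma^2\le(8\log\kappa+3)/\kappa^2\le4$.
- In step 4, $K'\le8\log\kappa+2$, so $\sigma^2\le\big(4+\log(8\log\kappa+2)\big)(4\log\kappa+3)/\kappa^2\le9$.

The last two expressions decrease on $\kappa\ge2$, so it suffices to evaluate them at $\kappa=2$.

Fix $d\in\mathcal D$. The copy from step 2 or 3 whose set contains $d$ has regret at most $552Lc_dV_{d,T}$. The final prediction has regret at most $556Lc_dV_{d,T}$ against that copy. Adding the two bounds gives (1) with $\gamma=1108$.

*Lower bound.* Use the loss $\|X-\tilde X\|$, and place real series in $\mathbb X$ along a unit vector. Suppose a master satisfies (1).

Fix $d$ and let $T=\lfloor\log_2K\rfloor$. There are $2^T$ series with $\nabla^dX_t\in\{-1,1\}$ for $1\le t\le T$. Let each be predicted exactly by some slave. In every round, the adversary chooses whichever of $Y_t^d\pm1$ is farther from the master's prediction. Then $R_T\ge T$ and $V_{d,T}=\sqrt T$, so $\gamma c_d\ge\sqrt T$. Since $\kappa^2\le4+(T+1)\log2\le9T$, this gives $\gamma\ge\kappa/(3c_d)$. It also gives $\rho_{dd}\le\gamma$.

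Now fix $i<j$, and let two of the slaves predict the two series of Lemma 2(a). The master makes the same prediction at time $T$ on both branches, while the best slave has zero loss on each. The two regrets therefore sum to at least $\rho_{ij}$. By (1), $\rho_{ij}\le\gamma(\sqrt2+\varepsilon)$ for every $\varepsilon>0$. Together, these bounds give $\gamma\ge\Gamma_K(c)/3$. □

**Proof of Theorem 2.** *Upper bound.* Here $B_t=\min_{d\le D}M_{d,t}$ and $a_t=\|\nabla^{d_t}X_t\|$.

Consider first the rounds with $a_t\le4B_{t-1}$, in which $X_t$ lies in the ball. The projection does not increase any slave's loss. The ball has squared diameter $\lambda_t$, and $y\mapsto\exp(-\|X_t-y\|^2/(2\lambda_t))$ is concave on $\|X_t-y\|^2\le\lambda_t$. Jensen's inequality gives

$$l(X_t,\tilde X_t)\le\Phi_{\lambda_t}(Z_t)-\Phi_{\lambda_t}(Z_{t-1}).$$

Both sides vanish if $\lambda_t=0$. The sequence $\lambda_t$ is nondecreasing, and $Z_t$ does not change in the other rounds. Hence these rounds contribute at most $64B_T^2\log K$ to the regret against any slave.

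In a round with $a_t>4B_{t-1}$, we have $\|X_t-\tilde X_t\|\le2a_t$, so the contribution is at most $2a_t^2$. There are two cases.

If $a_t\le2B_t$, then $B_t>2B_{t-1}$. The values $B_t$ grow geometrically along such rounds, which therefore contribute at most $8\cdot\frac43B_T^2\le11B_T^2$.

Group the rounds with $a_t>2B_t$ according to $b/2<B_t\le b$, for $b=B_T,B_T/2,\dots$. As in the proof of Lemma 4, the orders $d_t$ within one group are distinct. Let $j$ attain $B_\tau$ at the last round $\tau$ of the group. For every round $t$ of the group, $M_{j,t}\le b<a_t$, so $d_t\ne j$. By (4),

$$a_t\le6b\sqrt{D+1}\,\mu^{|d_t-j|}.$$

Furthermore,

$$\sum_{0\le d\le D,\ d\ne j}\mu^{2|d-j|}\le\sum_{n=1}^D\mu^{2n}\le2.2\,\mu^{2D},\qquad\sum_bb^2=\tfrac43B_T^2.$$

These rounds thus contribute at most $212(D+1)\mu^{2D}B_T^2$. Adding the three contributions proves the upper bound.

*Lower bound.* The sign construction in the proof of Theorem 1, with $d=0$, gives $R_T\ge\lfloor\log_2K\rfloor/2$ and $M_{0,T}=1$. Next, let two slaves predict the series of Lemma 2(b). On one branch, the master loses at least $\frac12(\mu^D/2)^2$ at time $T$. On both branches, the best slave has zero loss and $\min_dM_{d,T}^2\le C_0^2/D$. Hence $\gamma\ge D\mu^{2D}/(8C_0^2)$. □
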